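# On Differentially Private Linear Regression with Infinite-Variance Covariates

Claude

*Autonomous unpublished manuscript*

## Abstract

Heavy-tailed covariates are the standard example of what makes Differentially Private (DP) optimization hard. Without privacy they make regression easier: a power-law tail of index $\alpha<2$ permits estimation at rate $n^{-1/\alpha}$. We show that this gain survives privacy. For isotropic power-law covariates and symmetric noise, the minimax $\ell_2$ error is
$$\tilde\Theta\Big(\big(d/(n\,\epsilon^{\min\{\alpha,\,2-\alpha\}})\big)^{1/\alpha}\Big),$$
where the dimension $d$ must be large when $\alpha<1$. The cost of privacy in samples therefore peaks at the Cauchy tail. Our main tool is a polynomial-time private regression algorithm that needs no moment, boundedness or leverage assumption on the covariates. It attains the above rate for $1\le\alpha<2$ without knowing $\alpha$. Under a small-ball condition, it also attains the rate $\tilde O(\sqrt{d/n}+d/(n\epsilon))$ that is optimal for Gaussian covariates.

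## 1 Introduction

Wang, Xiao, Devadas and Xu (2020) began the study of DP Stochastic Convex Optimization (DP-SCO) with heavy-tailed data. Their motivating example is the squared loss $(\langle w,x\rangle-y)^2$ with heavy-tailed $x$, and their motivating data are the power laws that Mandelbrot and Fama found in asset prices. Their bounds, and the sharper ones that followed, assume moments of the gradient. The optimal rates worsen as fewer moments exist.

The laws of Mandelbrot and Fama have infinite variance. For such covariates the gradient of the squared loss does not even have a mean, so none of these results applies. Yet without privacy, infinite variance helps. A very large covariate measures the parameter very precisely, and the error falls like $n^{-1/\alpha}$ instead of $n^{-1/2}$ (Davis and Wu, 1997). This gain comes from a few extreme records, whose influence is exactly what privacy restricts. We therefore ask: **Can a private algorithm profit from heavy-tailed covariates, and how much of the non-private gain can it keep?**

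We answer this for the linear model with symmetric noise, which may itself have no moments.

1. We give a polynomial-time $(\epsilon,\delta)$-DP algorithm for arbitrary covariates. Simultaneously for all $m\ge\tilde\Omega(d/\epsilon)$, its prediction error is $\tilde O(\sqrt{d/m}+d/(m\epsilon))$ on all but $m$ records (Theorem 2). The size of the covariates enters only logarithmically.

2. It follows that a *lower* bound on the tails gives an *upper* bound on the error (Corollary 1). A small-ball condition gives the optimal Gaussian rate. A power-law tail with $\alpha<2$ gives a rate faster than $n^{-1/2}$.

3. We determine the minimax rate for isotropic power-law covariates, up to logarithms (Theorem 5). Privacy multiplies the sample size by $\epsilon^{-(2-\alpha)}$ for $1\le\alpha<2$, and, in high dimension, by $\epsilon^{-\alpha}$ for $\alpha<1$.

All proofs are in Appendix A.

## 2 Related Work

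Near-optimal rates for heavy-tailed DP-SCO were obtained by Asi, Liu and Tian (2024) and, under pure privacy, by Lowy (2026). They need no linear model, but they do need gradient moments.

For private linear regression, Cai, Wang and Zhang (2021) identified the rate $\sqrt{d/n}+d/(n\epsilon)$ for light-tailed, well-conditioned designs. Liu, Kong and Oh (2022) treat sub-Gaussian and hypercontractive designs in exponential time. Liu et al. (2023) and Chang et al. (2026) give efficient methods that allow heavy-tailed *noise*. The closest algorithm to ours is that of Brown et al. (2024). It has no dependence on the condition number, but its accuracy requires every leverage score to be small, which takes order $d/\epsilon^2$ samples even for Gaussian covariates. We allow arbitrary leverage and need $\tilde O(d/\epsilon)$ samples, at the price of a logarithmic dependence on scale.

The closest work in spirit is Chen et al. (2025). For bounded data, they show that private regression is governed by a reweighted covariance matrix that solves a fixed-point equation. The matrix in our Lemma 1 is of their type, with an additional regime for very large covariates. We never release such a matrix, since privately approximating a covariance in spectral norm takes about $d^{3/2}$ samples (Narayanan, 2023). We know of no earlier private rate faster than $n^{-1/2}$ for infinite-variance covariates.

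Several of our ingredients are borrowed:

- weights and thresholds that depend on leverage (Krasker and Welsch, 1982; Cohen et al., 2015);
- estimating leverage by random projections (Spielman and Srivastava, 2011);
- recursive private preconditioning (Kamath et al., 2019);
- Gaussian noise with a data-dependent covariance (Blocki et al., 2012; Brown et al., 2024);
- privately testing stability or curvature before a release (Dwork and Lei, 2009; Asi, Duchi and Talwar, 2025).

Our lower bound combines the van Trees identity with the tracing argument of Cai, Wang and Zhang (2021).

## 3 Preliminaries

Throughout, $0<\epsilon\le1$ and $0<\delta,\zeta\le1/2$. We write $\|v\|_S=(v^\top Sv)^{1/2}$, and $C$ denotes absolute constants. A tilde hides polylogarithmic factors in $n,d,1/\delta,1/\zeta$ and in the scale ratio appearing in (2) below.

**Definition 1** (Dwork et al., 2006). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P(\mathcal A(D)\in S)\le e^\epsilon\,\mathbb P(\mathcal A(D')\in S)+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one record $(x_i,y_i)$.

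It suffices that the *privacy loss*, the log-likelihood ratio of $D$ to $D'$ at the output, exceeds $\epsilon$ with probability at most $\delta$ under $D$.

**Assumption 1.** We have $y_i=\langle w^*,x_i\rangle+e_i$ with $\|w^*\|_2\le\Delta$. Given the covariates, the $e_i$ are independent and symmetric, and $\mathbb P(|e_i|\le\sigma)\ge1/2$. The bounds $\Delta$ and $\sigma$ are known.

This assumption is used only for accuracy. Skewed noise that is independent of $x$, like the log-normal noise in the experiments of Wang et al., becomes symmetric on subtracting records in disjoint pairs. Conditions on the design then refer to $x-x'$. In algorithms and proofs we divide $y_i$, $w^*$ and $\Delta$ by $\sigma$, so that $\sigma=1$.

**Definition 2.** In the *$\alpha$-Pareto design*, the records are i.i.d. and $x=\rho\xi$. Here $\xi$ is uniform on the sphere of radius $\sqrt d$, and $\rho$ is independent of $\xi$ with $\mathbb P(\rho>t)=t^{-\alpha}$ for $t\ge1$.

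For $\alpha<2$ every $w\ne w^*$ has infinite squared risk, so we measure the error of the parameter. By the Paley–Zygmund inequality, every unit vector $u$ satisfies
$$\mathbb P(|\langle u,\xi\rangle|\ge1/2)\ge3/16.\tag{1}$$

Like Wang et al., we use the soft truncation of Catoni and Giulini (2017): $\phi(u)=u-u^3/6$ for $|u|\le\sqrt2$, extended by constants. It satisfies $|\phi|\le1$. Its derivative $(1-u^2/2)_+$ is $\sqrt2$-Lipschitz and is at least $1/2$ on $[-1,1]$. Let $\Phi(u)=\int_0^u\phi$, which is convex.

## 4 Leverage sketching based method

Suppose we release a weighted regression estimate with noise $\mathcal N(0,H^{-1})$, where $H$ is the weighted Gram matrix. To be hidden by this noise, a record needs a weight that decreases with $\|x\|_{H^{-1}}$. But $H$ depends on the weights, so changing one record could change them all.

We avoid this by publishing logarithmically many samples from $\mathcal N(0,H^{-1})$. They estimate $\|x\|_{H^{-1}}$ within a factor of two for every record, and their privacy cost does not grow with the dimension. Each weight is then a public function of its own record. We start from zero weights and only increase them, so an old estimate remains a valid upper bound.

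---

**Algorithm 1: Private regression with arbitrary covariates**

**Input:** $D=\{(x_i,y_i)\}_{i=1}^n$, parameters $\epsilon,\delta,\zeta,\Delta$, and a number of rounds $T\ge1$.

1. Let $L=\log\frac{20ndT}{\delta\zeta}$, $k=\lceil16L\rceil$, $K=120\sqrt L$ and $\eta=\frac{c_0\epsilon}{L\sqrt T}$, where $c_0$ is a small absolute constant. Set $H_0=\Delta^{-2}I$ and
$$\tau(s)=2+Ks,\qquad \omega(s)=\min\Big\{\frac1{\tau(s)^2},\ \frac{\eta}{s\,\tau(s)}\Big\}.$$
2. For $t=0,\dots,T-1$, draw independent $g_{t,1},\dots,g_{t,k}\sim\mathcal N(0,H_t^{-1})$ and set
$$\hat s_t(x)=\Big(\frac2k\sum_{j=1}^k\langle g_{t,j},x\rangle^2\Big)^{1/2},\quad s_t(x)=\min_{t'\le t}\hat s_{t'}(x),\quad H_{t+1}=H_0+\sum_i\omega(s_t(x_i))\,x_ix_i^\top .$$
3. Put $H=H_T$, $\tau_i=\tau(s_{T-1}(x_i))$ and $\omega_i=\omega(s_{T-1}(x_i))$. Let $\bar w$ minimize
$$F(w)=\tfrac12\|w\|_{H_0}^2+\sum_i\omega_i\tau_i^2\,\Phi\Big(\frac{y_i-\langle w,x_i\rangle}{\tau_i}\Big).$$
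4. Let $\lambda=\lambda_{\min}(H^{-1/2}\nabla^2F(\bar w)H^{-1/2})$. If $\max\{\lambda,\frac1{40}\}+\mathrm{Lap}(\frac1{40L})<\frac1{20}$, return $0$.
5. Otherwise return $\hat w\sim\mathcal N(\bar w,H^{-1})$.

---

Step 3 is a strongly convex program. Solving it to accuracy $\eta$ in the $H$-norm changes only constants below, so the algorithm runs in polynomial time.

**Theorem 1.** Algorithm 1 is $(\epsilon,\delta)$-DP.

For accuracy we need enough rounds to cover the scale of the data:
$$T\ge\log_2\Big(2+\frac{\Delta^2}{\sigma^2}\sum_i\|x_i\|_2^2\Big).\tag{2}$$

Call round $t$ *good for $x$* if $\|x\|_{H_t^{-1}}\le\hat s_t(x)\le2\|x\|_{H_t^{-1}}$. Let
$$\Lambda=16K\epsilon/\eta=O(L^{3/2}\sqrt T).$$

The first lemma says that the weights become large enough for the noise to be small on most records.

**Lemma 1.** Suppose (2) holds and all rounds are good for all $x_i$. Then for every $m\ge\Lambda d/\epsilon$, all but at most $m$ indices satisfy
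$$\|x_i\|_{H^{-1}}\le4\Big(\sqrt{\frac dm}+\frac{\Lambda d}{m\epsilon}\Big).$$

The second lemma controls the fit record by record. A bound on $\|\bar w-w^*\|_H$ would lose a factor $\sqrt d$ here.

**Lemma 2.** Under Assumption 1, condition on the covariates and on vectors $g_{t,j}$ for which all rounds are good for all $x_i$. With probability at least $1-\zeta/5$, we have $\lambda\ge1/8$ and
$$|\langle\bar w-w^*,x_i\rangle|\le54\sqrt L\,\|x_i\|_{H^{-1}}\quad\text{for all }i.$$

**Theorem 2.** Let $x_1,\dots,x_n$ be arbitrary, and suppose Assumption 1 and (2) hold. With probability at least $1-\zeta$, for every $m\ge\Lambda d/\epsilon$, all but at most $m$ indices satisfy
$$|\langle\hat w-w^*,x_i\rangle|\le r_m:=224\,\sigma\sqrt L\,\Big(\sqrt{\frac dm}+\frac{\Lambda d}{m\epsilon}\Big).$$

**Corollary 1.** Let the records be i.i.d. and satisfy Assumption 1. Let (2) hold with probability at least $1-\zeta$, and let $\beta>0$ be a constant. Each of the following holds with probability at least $1-3\zeta$.

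(a) Suppose $\mathbb P(|\langle u,x\rangle|\ge\|u\|)\ge\beta$ for all $u$, where $\|\cdot\|$ is any norm. If $n\ge\tilde\Omega(d/\epsilon)$, then
$$\|\hat w-w^*\|\le\tilde O\Big(\sigma\sqrt{\frac dn}+\frac{\sigma d}{n\epsilon}\Big).$$

(b) Fix $\alpha\in(0,2)$, and suppose $\mathbb P(|\langle u,x\rangle|\ge t\|u\|_2)\ge\beta t^{-\alpha}$ for all $u$ and all $t\ge1$. If $n\ge\tilde\Omega(d/\epsilon^2)$, then
$$\|\hat w-w^*\|_2\le\tilde O\Big(\sigma\Big(\frac d{n\,\epsilon^{\min\{1,\,2-\alpha\}}}\Big)^{1/\alpha}\Big).$$

**Remark 1.** The algorithm is given neither the norm nor $\alpha$. If $S=\mathbb Exx^\top$ exists and (a) holds for a constant multiple of $\|\cdot\|_S$, the excess squared risk is
$$\tilde O\Big(\sigma^2\Big(\frac dn+\frac{d^2}{n^2\epsilon^2}\Big)\Big).$$
This is optimal up to logarithms even for Gaussian covariates. The general-purpose bound of Wang et al. is $\tilde O(d^2/(n\epsilon^2))$ times a polynomial in the condition number.

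## 5 Optimal rates for power-law covariates

We begin with a lower bound for any design. It gives away the largest records, limits the middle ones through privacy, and limits the small ones through their Fisher information.

**Theorem 3.** Fix $x_1,\dots,x_n$, let the noise be $\mathcal N(0,1)$, and let $\delta\le\epsilon/\sqrt d$. Suppose $[n]$ is partitioned into $I_1,I_2,I_3$ with $|I_1|\le d/2$ and
$$\epsilon\sup_{\|u\|_2=1}\sum_{i\in I_2}|\langle u,x_i\rangle|+\Big(\sum_{i\in I_3}\|x_i\|_2^2\Big)^{1/2}\le M.$$
Let $0<r\le d/(48M)$. There is a prior on the ball of radius $r$, depending only on $r$ and $d$, under which every $(\epsilon,\delta)$-DP estimator has $\|\hat w-w^*\|_2\ge r/20$ with probability at least $1/1100$.

For the Pareto design this will match Corollary 1(b) when $\alpha\ge1$. When $\alpha<1$, the dependence on $\epsilon$ in Corollary 1(b) can be improved, by an algorithm that we do not know how to run efficiently.

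**Theorem 4.** Consider the $\alpha$-Pareto design under Assumption 1, with $d\ge\epsilon^{-2}\log^2(1/\delta)$ and $n\ge Cd$. There is an $(\epsilon,\delta)$-DP algorithm that, with probability at least $1-10^{-4}$, has
$$\|\hat w-w^*\|_2\le C_\alpha\,\sigma\,\frac{\sqrt{\log(1/\delta)}}{\epsilon}\Big(\frac dn\Big)^{1/\alpha}.$$

Let $r^*$ be the infimum of the $\ell_2$ errors that an $(\epsilon,\delta)$-DP algorithm can guarantee with probability $1-10^{-4}$ for the $\alpha$-Pareto design, uniformly over Assumption 1.

**Theorem 5.** Fix $\alpha\in(0,2)$. Let $\delta\le\epsilon/\sqrt d$ and $n\ge\tilde\Omega(d/\epsilon^2)$. If $\alpha<1$, assume also that $d\ge\epsilon^{-2}\log^2(1/\delta)$. Define
$$r_\alpha=\sigma\Big(\frac d{n\,\epsilon^{\min\{\alpha,\,2-\alpha\}}}\Big)^{1/\alpha}.$$
If $\Delta\ge r_\alpha$, then $r^*=\tilde\Theta(r_\alpha)$. For $\alpha\ge1$, Algorithm 1 attains this rate.

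**Remark 2.** The same proofs give $\sigma(d/n)^{1/\alpha}$ as the non-private rate: take $I_2=\emptyset$ in Theorem 3, and omit the test and the noise in Theorem 4. So privacy costs a factor $\epsilon^{-\min\{\alpha,2-\alpha\}}$ in samples, up to logarithms.

To see why the cost turns at $\alpha=1$, note that the $m$ largest records have radii $\rho$ of order at least $(n/m)^{1/\alpha}$. A private fit to them has error about
$$(m/n)^{1/\alpha}\Big(\sqrt{d/m}+\frac d{m\epsilon}\Big).$$
For $\alpha>1$ it pays to enlarge this group to $m=d/\epsilon^2$, where privacy is free. For $\alpha<1$ the radii fall off too quickly. It is then better to keep $m\approx d$ and accept the noise.

## 6 Discussion

In the linear model with symmetric noise, infinite variance of the covariates helps a private estimator almost as much as a non-private one. Three questions remain open.

First, for $\alpha<1$ we do not know whether the optimal dependence on $\epsilon$ is attainable in polynomial time, and we have not determined it in low dimension. Second, Lemma 2 uses symmetry, so it does not cover skewed noise that depends on $x$. Third, we have not tried to minimize the logarithmic factors.

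## A Omitted Proofs

We use four standard facts.

**(F1)** We have $\mathbb P(\chi_k^2/k\notin[\frac12,2])\le2e^{-k/16}$. For standard normal $\gamma$ and $|u|\le\frac14$, we have $\mathbb Ee^{u(\gamma^2-1)}\le e^{2u^2}$.

**(F2)** (Tropp, 2012.) Let $Z$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\eta$, with $\mathbb EZ\succeq I/2$. Then $Z\succeq I/4$ except with probability at most $de^{-1/(16\eta)}$.

**(F3)** (Boucheron, Lugosi and Massart, 2013, Chapter 5.) Let $\theta$ be uniform on $\{\pm1\}^n$, and let $\theta^j$ be $\theta$ with sign $j$ flipped. If $\sum_j(f(\theta)-f(\theta^j))^2\le\Gamma$ for all $\theta$, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-t^2/(2\Gamma)}$.

**(F4)** (Boucheron, Bousquet and Lugosi, 2005.) Let $P_N$ be the empirical measure of $N$ samples from $P$. Each of the following holds with probability at least $1-\zeta$, uniformly over a class of sets of VC dimension $v$:
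$$P\le2P_N+C\,\frac{v\log(2N)+\log(1/\zeta)}N,\qquad |P-P_N|\le C\sqrt{\frac{v+\log(1/\zeta)}N}.$$

We also record two consequences of the construction. By (F1), a round fails to be good for a fixed $x$ with probability at most $2e^{-L}$. Since $s_t$ decreases in $t$ and $\omega$ is decreasing, $H_0\preceq H_1\preceq\dots\preceq H_T$. So if rounds $0,\dots,t$ are good for $x$, then
$$\|x\|_{H_{t+1}^{-1}}\le s_t(x)\le2\|x\|_{H_t^{-1}},\qquad \omega(s_t(x))\,\|x\|^2_{H_{t+1}^{-1}}\le\eta.\tag{3}$$

Next, write $a_i=x_i/\tau_i$ and $\mu_i=\omega_i\tau_i^2$. If all rounds are good for all $x_i$, then
$$H=H_0+\sum_i\mu_ia_ia_i^\top,\qquad\mu_i\le1,\qquad\|a_i\|_{H^{-1}}\le\frac1K,\qquad\mu_i\|a_i\|_{H^{-1}}\le\eta.\tag{4}$$

### Proof of Theorem 1

Fix neighbors $D,D'$. We bound the privacy loss of releasing all $g_{t,j}$, the noisy test statistic and $\hat w$. Primes denote quantities computed from $D'$ with the same $g_{t,j}$. Goodness always refers to the matrices computed from $D$. Under $D$, all rounds are good for all $n+1$ covariates of $D\cup D'$, except with probability at most $2(n+1)Te^{-L}\le\delta/5$.

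*Step 2.* Round $0$ does not use the data. Suppose the rounds before $t$ are good. Then $H_t'-H_t$ is a difference of two rank-one terms. By (3),
$$E_t=H_t^{-1/2}H_t'H_t^{-1/2}-I$$
has at most two nonzero eigenvalues $\nu_1,\nu_2$, and they lie in $[-\eta,\eta]$. The privacy loss of one vector $g_{t,j}$ is
$$\tfrac12\sum_{l=1}^2\big[\nu_l(\gamma_l^2-1)+\nu_l-\log(1+\nu_l)\big],$$
with $\gamma_1,\gamma_2$ independent standard normals.

Its conditional mean is at most $\eta^2$. By (F1), its centered part has moment generating function at most $e^{q^2\eta^2}$ at any $0\le q\le1/(2\eta)$. Sum these losses, stopping after the first round that is not good, and apply Markov's inequality with $q=1/(8\eta\sqrt T)$. Except with probability $e^{-L}$, the sum is at most
$$kT\eta^2+qkT\eta^2+L/q\le C\eta L\sqrt T.$$

*Step 4.* Now fix vectors $g_{t,j}$ for which all rounds are good. We have $(1-\eta)H\preceq H'\preceq(1+\eta)H$. The inequalities in (4) hold for all records of $D\cup D'$. They also hold with $H'$ in place of $H$, up to a factor of 2.

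Since $\phi'$ is $\sqrt2$-Lipschitz and $|\phi|\le1$, for all $v,w$ we have
$$\pm\big(\nabla^2F(w)-\nabla^2F(v)\big)\preceq2\|w-v\|_H\,H,\qquad\|\nabla F'(w)-\nabla F(w)\|_{H^{-1}}\le2\eta.$$

Suppose $\lambda\ge1/40$, and put $r=200\eta\le1/160$. On the $H$-ball of radius $r$ about $\bar w$, we have $\nabla^2F\succeq H/80$. On its boundary,
$$\langle\nabla F'(w),w-\bar w\rangle\ge r^2/80-2\eta r>0.$$
By convexity of $F'$,
$$\|\bar w'-\bar w\|_H\le200\eta.\tag{5}$$
Hence $\pm(\nabla^2F'(\bar w')-\nabla^2F(\bar w))\preceq401\eta H$, and so $|\lambda-\lambda'|\le C\eta$.

If $\lambda'\ge1/40$, the same argument applies with the roles exchanged. In every case, therefore, $\max\{\lambda,1/40\}$ changes by at most $C\eta$. The test has privacy loss at most $C\eta L$. If $\lambda<1/40$, it passes with probability at most $e^{-L}$.

*Step 5.* Suppose $\lambda\ge1/40$. Put $b=H^{1/2}(\bar w-\bar w')$, so that $\|b\|_2\le200\eta$ by (5). For $\hat w=\bar w+H^{-1/2}\gamma$, the privacy loss is
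$$\tfrac12\gamma^\top E_T\gamma-\tfrac12\log\det(I+E_T)+b^\top(I+E_T)\gamma+\tfrac12b^\top(I+E_T)b.$$
This depends on $\gamma$ through three standard normal variables. Except with probability $6e^{-L}$, all three are at most $\sqrt{2L}$ in absolute value, and the loss is at most $C\eta L$.

The total loss is at most $C\eta L\sqrt T\le\epsilon$ when $c_0$ is small. The exceptional probabilities sum to at most $\delta/5+8e^{-L}\le\delta$. ∎

### Proof of Lemma 1

Let $\epsilon_0=\epsilon/\Lambda=\eta/(16K)$ and $\omega_0(u)=\min\{1,\epsilon_0/u,\epsilon_0/u^2\}$. The map
$$S\mapsto H_0+\sum_i\omega_0(\|x_i\|_{S^{-1}})\,x_ix_i^\top$$
is continuous, monotone in the semidefinite order, and bounded by $H_0+\sum_ix_ix_i^\top$. Its iterates from $H_0$ therefore increase to a fixed point $\Sigma$.

Put $u_i=\|x_i\|_{\Sigma^{-1}}$. Multiplying the fixed-point equation by $\Sigma^{-1}$ and taking traces gives
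$$\sum_i\min\{u_i^2,\ \epsilon_0u_i,\ \epsilon_0\}\le d.\tag{6}$$

We claim that $H\succeq\Sigma/16$. Since $\tau(s)\le\max\{4,2Ks\}$, $K\ge2$ and $\eta K\le1/2$,
$$\omega(s)\ge\min\Big\{\frac1{16},\ \frac{8\epsilon_0}s,\ \frac{8\epsilon_0}{s^2}\Big\}.$$
Suppose $H_t\succeq q\Sigma$ with $q\le1$. Then $s_t(x_i)\le2u_i/\sqrt q$ by (3), so
$$\omega(s_t(x_i))\ge\min\{1/16,\,2q\}\,\omega_0(u_i).$$
Thus $H_{t+1}\succeq\min\{1/16,2q\}\,\Sigma$. By (2), $H_0\succeq2^{-T}\Sigma$, and the claim follows by induction. In particular $\|x_i\|_{H^{-1}}\le4u_i$.

Let $m\ge d/\epsilon_0$. An index with $u_i\ge\max\{\sqrt{d/m},\,d/(m\epsilon_0)\}$ contributes at least $d/m$ to (6). So there are at most $m$ such indices. ∎

### Proof of Lemma 2

The weights do not depend on the responses, so the noise still satisfies Assumption 1 after conditioning. Choose coordinates in which $H=I$. By (4),
$$\sum_i\mu_ia_ia_i^\top\preceq I,\qquad\|a_i\|_2\le1/K,\qquad\mu_i\|a_i\|_2\le\eta.$$
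Also $H_0\preceq I$, so $\|H_0w^*\|_2\le\|w^*\|_{H_0}\le1$.

Let $J=\{i:|e_i|\le1\}$. Apply (F2), splitting $H_0$ into small deterministic summands. Except with probability $de^{-L}$,
$$H_0+\sum_{i\in J}\mu_ia_ia_i^\top\succeq I/4.\tag{7}$$
Condition on magnitudes $|e_i|$ for which (7) holds. Then $e_i=\theta_i|e_i|$ with independent uniform signs $\theta_i$.

*A strongly convex surrogate.* For $i\notin J$ let $\phi_i=\phi$. For $i\in J$ let $\phi_i$ be the odd function with derivative $\max\{\phi',1/2\}$. It agrees with $\phi$ on $[-1,1]$. Define
$$G_\theta(h)=H_0h-\sum_i\mu_ia_i\,\phi_i\Big(\frac{\theta_i|e_i|}{\tau_i}-\langle a_i,h\rangle\Big).$$
By (7), the Jacobian of $G_\theta$ is symmetric and at least $I/8$ everywhere. So $G_\theta$ has a unique zero $h(\theta)$. Since $h(-\theta)=-h(\theta)$, we have $\mathbb Eh=0$.

*The effect of one sign.* Fix $\theta$. Put $h=h(\theta)$ and $\partial_j=h(\theta^j)-h$. Since $G_{\theta^j}(h+\partial_j)=0$,
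$$G_\theta(h+\partial_j)=b_j\mu_ja_j\quad\text{for some }|b_j|\le2.$$
For $j\notin J$ this uses $|\phi|\le1$. For $j\in J$ it uses that $\phi_j$ is 1-Lipschitz and $2|e_j|/\tau_j\le1$. It follows that $\|\partial_j\|_2\le16\eta$.

Let $A$ be the Jacobian of $G_\theta$ at $h$. Taylor's theorem gives
$$A\partial_j=b_j\mu_ja_j+\sum_i\mu_ir_{ij}a_i,\qquad|r_{ij}|\le\langle a_i,\partial_j\rangle^2.$$
For a unit vector $v$, put $z=A^{-1}v$, so that $\|z\|_2\le8$. Then
$$|\langle v,\partial_j\rangle|\le2\mu_j|\langle z,a_j\rangle|+\partial_j^\top B\,\partial_j,\qquad B=\sum_i\mu_i|\langle z,a_i\rangle|\,a_ia_i^\top.\tag{8}$$

For any symmetric matrix $Z$, Cauchy–Schwarz and $\|a_i\|_2\le1$ give
$$\operatorname{tr}(BZ)\le\Big(\sum_i\mu_i\langle z,a_i\rangle^2\Big)^{1/2}\Big(\sum_i\mu_i\|Za_i\|_2^2\Big)^{1/2}\le8\|Z\|_F.$$
So $\|B\|_F\le8$.

Let $\Gamma=\|\sum_j\partial_j\partial_j^\top\|_{\rm op}$. Then
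$$\sum_j(\partial_j^\top B\partial_j)^2\le(16\eta)^2\sum_j\|B\partial_j\|_2^2\le(128\eta)^2\,\Gamma.$$
Take the $\ell_2$ norm over $j$ in (8), use $\mu_j\le1$, and maximize over $v$. This yields $\sqrt\Gamma\le16+128\eta\sqrt\Gamma$. Hence $\sqrt\Gamma\le32$, for every $\theta$.

By (F3), except with probability $2ne^{-L}$,
$$|\langle a_i,h\rangle|\le32\sqrt{2L}\,\|a_i\|_2\quad\text{for all }i.$$

*Return to the original problem.* Let $\tilde h$ solve $G_\theta(\tilde h)=-H_0w^*$. Then $\|\tilde h-h\|_2\le8$, so
$$|\langle a_i,\tilde h\rangle|\le54\sqrt L\,\|a_i\|_2\le1/2\quad\text{for all }i.$$
For $i\in J$, the argument of $\phi_i$ at $\tilde h$ therefore lies in $[-1,1]$, where $\phi_i=\phi$. Hence $\nabla F(w^*+\tilde h)=0$, that is, $\bar w=w^*+\tilde h$.

These arguments also have $\phi'\ge1/2$, so (7) gives $\lambda\ge1/8$. The total failure probability is at most $(d+2n)e^{-L}\le\zeta/5$. ∎

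### Proof of Theorem 2

All rounds are good for all $x_i$ except with probability $\zeta/5$. The conclusion of Lemma 2 then holds except with probability $\zeta/5$. Given $\lambda\ge1/8$, the test fails with probability at most $e^{-L}$.

Except with probability $2ne^{-L}$, the final noise satisfies $|\langle\hat w-\bar w,x_i\rangle|\le\sqrt{2L}\,\|x_i\|_{H^{-1}}$ for all $i$. On these events,
$$|\langle\hat w-w^*,x_i\rangle|\le56\sqrt L\,\|x_i\|_{H^{-1}}\quad\text{for all }i.$$
Now apply Lemma 1. ∎

### Proof of Corollary 1

The sets $\{x:|\langle h,x\rangle|>r\}$ have VC dimension $O(d)$. Also $m\ge\Lambda d/\epsilon$ implies $m\ge CdL$. So Theorem 2 and (F4) give, for a fresh covariate $x$,
$$\mathbb P_x\big(|\langle\hat w-w^*,x\rangle|>r_m\big)\le3m/n.$$
Consequently, if a norm $N$ satisfies $\mathbb P(|\langle u,x\rangle|\ge N(u))\ge4m/n$ for all $u$, then $N(\hat w-w^*)\le r_m$.

For (a), take $m=\beta n/4$.

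For (b), whenever $m\le\beta n/4$ we may take $N(u)=(\beta n/(4m))^{1/\alpha}\|u\|_2$. If $\alpha\ge1$, choose $m=\Lambda d/\epsilon^2$, for which $r_m\le448\,\sigma\epsilon\sqrt L$. If $\alpha<1$, choose $m=\Lambda d/\epsilon$, for which $r_m\le448\,\sigma\sqrt L$. ∎

### Proof of Theorem 3

Let $b=r/\sqrt d$. Draw $w^*$ from the density
$$p(w)=\prod_jb^{-1}\cos^2\Big(\frac{\pi w_j}{2b}\Big)\quad\text{on }[-b,b]^d.$$
Then $\mathbb E\|\nabla\log p\|_2^2=\pi^2d^2/r^2$. Projecting $\hat w$ onto the ball of radius $r$ can only reduce the error. We may therefore assume that $h=\hat w-w^*$ has norm at most $2r$.

Let $\Pi$ project onto the orthogonal complement of $\{x_i:i\in I_1\}$, and put $t_i=\langle\Pi h,x_i\rangle$. Integration by parts in $w^*$ gives
$$\frac d2\le\operatorname{tr}\Pi=\mathbb E\langle\Pi h,\nabla\log p(w^*)\rangle+\sum_i\mathbb E[t_ie_i].\tag{9}$$

The first term is at most $(\pi d/r)(\mathbb E\|h\|_2^2)^{1/2}$. The indices in $I_1$ contribute zero. Those in $I_3$ contribute at most
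$$2r\,\mathbb E\Big\|\sum_{I_3}e_ix_i\Big\|_2\le2r\Big(\sum_{I_3}\|x_i\|_2^2\Big)^{1/2}.$$

For $i\in I_2$, let $t_i'$ be the value of $t_i$ when $e_i$ is replaced by an independent copy. It has the law of $t_i$ and is independent of $e_i$. Fix $w^*$ and both datasets, and apply privacy to the positive and negative parts of $t_i$. This gives
$$|\mathbb E_{\mathcal A}t_i-\mathbb E_{\mathcal A}t_i'|\le2\epsilon\,\mathbb E_{\mathcal A}|t_i'|+4\delta r\|x_i\|_2.$$
Since $\mathbb E[t_i'e_i]=0$ and $\mathbb E|e_i|\le1$, we get $\mathbb E[t_ie_i]\le2\epsilon\,\mathbb E|t_i|+4\delta r\|x_i\|_2$.

Write $W=\sup_{\|u\|_2=1}\sum_{I_2}|\langle u,x_i\rangle|$. Then $\sum_{I_2}|t_i|\le2rW$. Testing against a standard Gaussian vector shows $\sum_{I_2}\|x_i\|_2\le2\sqrt d\,W$. As $\delta\le\epsilon/\sqrt d$, the set $I_2$ contributes at most $12\epsilon rW$.

The sum over $i$ in (9) is thus at most $12rM\le d/4$. Hence $\mathbb E\|h\|_2^2\ge r^2/(16\pi^2)$. Since $\|h\|_2\le2r$,
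$$\mathbb P(\|h\|_2\ge r/20)\ge\frac14\Big(\frac1{16\pi^2}-\frac1{400}\Big)\ge\frac1{1100}.\qquad∎$$

### Proof of Theorem 4

We use propose-test-release (Dwork and Lei, 2009) in the following form. Given a statistic $f$ and a number $b$, call a dataset *unstable* if changing one record can move $f$ by more than $b$ in $\ell_2$. Add $\mathrm{Lap}(2/\epsilon)$ to the Hamming distance from $D$ to the nearest unstable dataset. If the result exceeds $2\log(2/\delta)/\epsilon$, release
$$f(D)+\mathcal N\big(0,\ 8b^2\epsilon^{-2}\log(2.5/\delta)\,I\big).$$
Otherwise release $0$. This is $(\epsilon,\delta)$-DP. The test passes with probability at least $1-10^{-5}$ if the distance exceeds
$$\kappa=\lceil2\epsilon^{-1}\log(2\cdot10^5/\delta)\rceil.$$
By the assumption on $d$, we have $\kappa\le C\sqrt d$.

*The statistic.* Let $m=C_1d$ for a large constant $C_1$, and let $R=(n/m)^{1/\alpha}$. Keep the records with $\rho_i:=\|x_i\|_2/\sqrt d\ge R$. For these, set $\xi_i=x_i/\rho_i$ and $\tilde y_i=Ry_i/\rho_i$. Let $f(D)$ be the minimizer of least norm of
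$$F_D(v)=\sum_{i\text{ kept}}\Phi\Big(\frac{\tilde y_i-\langle v,\xi_i\rangle}2\Big).$$
Changing one record changes $\nabla F_D$ by at most $\sqrt d$ everywhere. Under the model, $\tilde y_i=\langle v^*,\xi_i\rangle+\tilde e_i$, where $v^*=Rw^*$ and $|\tilde e_i|\le|e_i|$.

For large $C_1$, the following hold together with probability at least $1-5\cdot10^{-5}$, where $C_2$ does not depend on $C_1$.

- Between $m/2$ and $2m$ records are kept, and $\sum_{\rm kept}\xi_i\xi_i^\top\preceq C_2mI$. This is the Chernoff bound together with the $O(\sqrt N+\sqrt d)$ norm bound for $N$ independent isotropic sub-Gaussian rows (Vershynin, 2010).
- For every unit $u$, at least $m/32$ kept records have $|\tilde e_i|\le1$ and $|\langle u,\xi_i\rangle|\ge1/2$. Each kept record qualifies with probability at least $3/32$ by (1), and (F4) makes the count uniform in $u$.
- We have $\|\nabla F_D(v^*)\|_2\le C_2\sqrt{md}$, by symmetry of the noise and Markov's inequality.

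*Stability.* Let $r=(128C_2)^{-1/2}$, and let $D'$ be within distance $\kappa+1\le m/128$ of $D$. If $\|v-v^*\|_2\le r$, at most $m/128$ kept records of $D$ have $|\langle v-v^*,\xi_i\rangle|>1$.

So for every unit $u$, at least $m/64$ records of $D'$ have $\phi'\ge1/2$ at $v$ and $\langle u,\xi_i\rangle^2\ge1/4$. Hence $\nabla^2F_{D'}\succeq(m/2048)I$ on this ball. Moreover, for large $C_1$,
$$\|\nabla F_{D'}(v^*)\|_2\le C_2\sqrt{md}+(\kappa+1)\sqrt d\le rm/4096.$$
Thus $F_{D'}$ has a unique minimizer, and it lies inside the ball.

It follows that no dataset within distance $\kappa$ of $D$ is unstable for $b=2048\sqrt d/m$. Also $\|f(D)-v^*\|_2\le r$. Except with probability $10^{-5}$, the added noise has norm at most
$$Cb\sqrt{d\log(1/\delta)}/\epsilon\le C\sqrt{\log(1/\delta)}/\epsilon.$$
Dividing the release by $R$ gives the claim. ∎

### Proof of Theorem 5

*Upper bound.* For $\alpha<1$, use Theorem 4. For $\alpha\ge1$, use Corollary 1(b) with $\zeta=10^{-5}$. Its tail condition holds with $\beta=3/64$ by (1). Since $\max_i\rho_i\le(n/\zeta)^{1/\alpha}\le n/\zeta$ with probability at least $1-\zeta$, a logarithmic $T$ that does not depend on $\alpha$ satisfies (2).

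*Lower bound.* Put $R_0=(20n/d)^{1/\alpha}$ and $R_1=(n\epsilon^2/d)^{1/\alpha}\ge1$. Let
$$I_1=\{i:\rho_i>R_0\},\qquad I_2=\{i:R_1<\rho_i\le R_0\},\qquad I_3=\{i:\rho_i\le R_1\}.$$
Then $\mathbb E|I_1|=d/20$. Since $\mathbb E[\rho^2;\rho\le R]\le C_\alpha R^{2-\alpha}$,
$$\mathbb E\sum_{I_3}\|x_i\|_2^2\le C_\alpha\,ndR_1^{2-\alpha}=C_\alpha(dR_1/\epsilon)^2.$$

By symmetrization and contraction,
$$\mathbb E\sup_{\|u\|_2=1}\sum_{I_2}|\langle u,x_i\rangle|\le n\,\mathbb E[\rho;\,R_1<\rho\le R_0]+2\big(nd\,\mathbb E[\rho^2;\,\rho\le R_0]\big)^{1/2}.$$
The second term is at most $C_\alpha dR_0$. The first is at most

- $C_\alpha dR_1/\epsilon^2$ if $\alpha>1$;
- $C_\alpha dR_0$ if $\alpha<1$;
- $dR_0\log(20/\epsilon^2)$ if $\alpha=1$.

By Markov's inequality, with probability at least $1/2$ the design satisfies the hypothesis of Theorem 3 with
$$M=C_\alpha d\Big(\frac{R_1}\epsilon+\epsilon R_0\Big)=C_\alpha d\Big[\Big(\frac{n\epsilon^{2-\alpha}}d\Big)^{1/\alpha}+\Big(\frac{20n\epsilon^{\alpha}}d\Big)^{1/\alpha}\Big],$$
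multiplied by $\log(20/\epsilon^2)$ when $\alpha=1$.

Take $r=\min\{\Delta,\,d/(48M)\}$. This is at least a constant depending on $\alpha$ times $r_\alpha$, up to that logarithm. The prior in Theorem 3 does not depend on the design. So every private estimator has error at least $r/20$ with probability at least $1/2200>10^{-4}$, for some $w^*$ with $\|w^*\|_2\le\Delta$. ∎
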